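# A Square-Root Law for Randomized Search in Robust BMI Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust bilinear matrix inequality (BMI) optimization over a box is studied in terms of the number of robustness tests, each of which accepts a candidate or returns a violated constraint. The goal is that, with probability at least $1-\beta$, the feasible points better than the output fill at most a fraction $\nu$ of the box, where $\nu\le 1/50$ and $\beta\le 1/3$. Random search achieves this by testing $\bar\ell\approx\nu^{-1}\ln(1/\beta)$ candidates. It is shown that, in fixed dimension, the same search needs only $O(\sqrt{\bar\ell})$ tests on average if it remembers violated constraints, and that the optimal order among all algorithms is $\min\{\sqrt{\bar\ell},1/\nu\}$. For fixed $\beta$, the order $\nu^{-1/2}$ holds uniformly in the dimension up to a factor $\ln(1/\nu)$. For deterministic algorithms, the optimal number is $\nu^{-1}\exp(\Theta(\min\{m,\sqrt{m\ln(1/\nu)}\}))$ up to an absolute factor, where $m$ is the size of the smaller block of variables. The main tool is an analogue of Grünbaum's inequality for biconvex sets.

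## 1 Introduction

Many design problems for uncertain systems lead to a BMI that must hold for every value of a parameter. Such a problem is nonconvex, and even checking one candidate is expensive, since it takes a worst-case search or a long Monte Carlo run.

Randomization of the parameter is a common remedy. The scenario approach [1] and its extensions to nonconvex problems and BMIs [2, 3] bound the number of parameter samples, and leave the sampled problem to a solver. Cutting-set methods [4] instead add violated constraints one at a time, and they have recently been combined with spatial branch and bound [5].

Another remedy is to randomize the decision variables. Wada and Fujisaki [6] use this *full randomization* to obtain upper bounds in their branch-and-bound algorithm for robust BMIs. They draw $\bar\ell\approx\nu^{-1}\ln(1/\beta)$ candidates and test them for robustness. With probability $1-\beta$, the set of better feasible points then has relative volume at most $\nu$ [6, Lemma 1]; see also [7]. To our knowledge, $\bar\ell$ is the best known bound on the number of tests for this guarantee. It holds for arbitrary constraints and makes no use of bilinearity.

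In this paper, we ask how many tests this guarantee really requires for a BMI, and whether randomizing the decision variables is necessary. For fixed $m$ and $\beta$, the answer is the middle row of the following table.

| Constraint | Randomized | Deterministic |
|---|---|---|
| Linear matrix inequality (LMI) | $O(\ln(1/\nu))$ | $O(\ln(1/\nu))$ |
| **BMI** | $\Theta(\nu^{-1/2})$ | $\Theta(\nu^{-1})$ |
| General quadratic | $\Theta(\nu^{-1})$ | no finite bound |

The square root is attained by full randomization itself, once it stores the violated constraints. Randomization matters even more in high dimension. For fixed $\nu\le1/50$ and $\beta$, a bounded number of randomized tests suffices, whereas deterministic algorithms need $\exp(\Theta(\sqrt m))$ tests. These are bounds on tests, not on arithmetic operations.

The first row is the classical center-of-gravity method, which rests on Grünbaum's inequality [8]. The closest framework to ours is that of Basu and Oertel [9], who analyze centerpoint methods with a volume stopping rule, but with half-spaces as cuts. Our cuts are biconvex. We show that a biconvex set of volume $V$ has points that no such cut can exclude without removing a volume of order $V^2$. The rate $\exp(\sqrt m)$ appeared earlier in Matoušek's lower bound for weak $\varepsilon$-nets [10], and we borrow from it the idea of discarding points by small caps.

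Section 2 defines the model, and Section 3 gives the algorithms and the lower bounds. Section 4 works out an example, and Section 5 concludes. Two estimates on half-space depth are proved in the Appendix.

## 2 Problem Formulation

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be compact boxes with nonempty interiors. By symmetry we assume $1\le m\le n$. For $z=(x,y)$, we consider

$$
\min_{z\in X\times Y} c^Tz\quad\text{s.t.}\quad F(z,\delta)\preceq0\quad\forall\delta\in\Delta, \tag{1}
$$

$$
F(z,\delta)=F_{00}(\delta)+\sum_i x_iF_{i0}(\delta)+\sum_j y_jF_{0j}(\delta)+\sum_{i,j}x_iy_jF_{ij}(\delta).
$$

The symmetric matrices $F_{ij}(\delta)$ may have any size and any dependence on $\delta$. Put

$$
C_\delta=\{z\in X\times Y:F(z,\delta)\preceq0\},\qquad S=\bigcap_{\delta\in\Delta}C_\delta,\qquad S(\gamma)=\{z\in S:c^Tz<\gamma\}.
$$

The symbol $|\cdot|$ denotes the uniform probability measure on $X$, $Y$ or $X\times Y$, and we call it volume. The sections of $R\subseteq X\times Y$ are $R_x=\{y:(x,y)\in R\}$ and $R^y=\{x:(x,y)\in R\}$. A Borel set is *biconvex* if all its sections are convex. Each $C_\delta$ is biconvex.

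An algorithm knows $X$, $Y$ and $c$, and learns about the constraints through tests. A *test* at $z$ either accepts $z$ or returns the matrices $F_{ij}(\delta)$ for some $\delta\in\Delta$ with $z\notin C_\delta$. The answer may be random or adversarial, but it cannot depend on future draws of the algorithm. A test is *exact* if it accepts only points of $S$.

The output $\hat z$ is the best accepted point, and $\hat\gamma=c^T\hat z$. If no point is accepted, then $\hat\gamma=\infty$. Requiring the output to be tested costs at most one extra test. The goal is

$$
|S(\hat\gamma)|\le\nu. \tag{2}
$$

For given $n$ and $m$, let $N(\nu,\beta)$ be the least $Q$ such that some randomized algorithm makes at most $Q$ tests and achieves (2) with probability at least $1-\beta$, for every problem (1) and every test. Let $N_{\rm det}(\nu)$ be the corresponding number for deterministic algorithms that always achieve (2).

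Our lower bounds use exact tests and scalar constraints. Our upper bounds hold for all tests, including the one in [6], which checks $\bar k$ fresh random samples of $\delta$. That test accepts a point of violation probability above $\alpha$ with probability at most $(1-\alpha)^{\bar k}$. Hence an algorithm making $Q$ tests on average outputs such a point with probability at most $Q(1-\alpha)^{\bar k}$, and the feasibility guarantee of [6] is retained.

Our algorithms maintain a biconvex *remaining set* $R$, initially $X\times Y$, and test only points of $R$. After a test at $z$, they intersect $R$ with a *cut*. The cut is $C_\delta$ if $z$ is rejected, and $\{z':c^Tz'<c^Tz\}$ if $z$ is accepted. In both cases it is biconvex and excludes $z$. The inclusion $S(\hat\gamma)\subseteq R$ always holds.

**Lemma 1** *If $|S|>\nu$, there is a Borel set $T$ with $|T|\ge\nu$, depending only on the problem and $\nu$, such that (2) holds as soon as $T\not\subseteq R$.*

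*Proof:* Let $\gamma_\nu=\inf\{\gamma:|S(\gamma)|>\nu\}$ and $T=\{z\in S:c^Tz\le\gamma_\nu\}$. Continuity of the measure gives $|S(\gamma_\nu)|\le\nu\le|T|$. If (2) fails, then $\hat\gamma>\gamma_\nu$, so $T\subseteq S(\hat\gamma)\subseteq R$. ∎

When $|S|\le\nu$, (2) is automatic, so we ignore this case in estimating failure probabilities.

## 3 The Number of Robustness Tests for Robust BMI Optimization

### 3.1 Deep points of biconvex sets

Call $z$ *$t$-deep* in $R$ if $|R\setminus C|\ge t$ for every biconvex set $C$ with $z\notin C$. If $R$ is biconvex and $t>0$, the choice $C=R$ shows that $z\in R$. For $v\in(0,1]$, define

$$
\psi(v)=\min\bigl\{m,\sqrt{m\ln(2/v)}\bigr\}.
$$

For a Borel subset $A$ of $X$ or $Y$, the *half-space depth* $D_A(p)$ is the infimum of $|A\cap H|$ over closed half-spaces $H\ni p$. We use Grünbaum's inequality in the following form [8], [11, Section 5]: a half-space containing the mean of a log-concave distribution has probability at least $1/e$.

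**Lemma 2** *Let $R$ be biconvex with $|R|=V>0$, and set*

$$
\kappa_1=2^{-m-2}\bigl(2^{m+7}(n+1)\bigr)^{-n},\qquad \kappa_2=2^{-5m-23}.
$$

1. *There is a Borel set of volume at least $\kappa_1V$ whose points are all $\kappa_2V^2$-deep in $R$.*
2. *Some point is $e^{-40\psi(V)}V^2$-deep in $R$.*

*Proof:* For $\tau>0$, let

$$
G=\{(x,y)\in R:D_{R_x}(y)\ge\tau\}.
$$

The infimum defining the depth can be restricted to countably many directions, so all depth functions below are jointly Borel. We first show that

$$
\text{every }(x_0,y_0)\text{ is }\tau D_{G^{y_0}}(x_0)\text{-deep in }R. \tag{3}
$$

Let $C$ be a biconvex set that excludes $(x_0,y_0)$. The convex set $C^{y_0}$ misses an open half-space $H$ with $x_0$ on its boundary. For each $x\in G^{y_0}\cap H$, the convex set $C_x$ excludes $y_0$, so it misses an open half-space with $y_0$ on its boundary. Thus $|R_x\setminus C_x|\ge\tau$. Integrating over these $x$ proves (3).

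Let $X'=\{x:|R_x|\ge V/2\}$. The part of $R$ over $X'$ has volume at least $V/2$. In particular, $|X'|\ge V/2$.

1\. Let $L\subseteq Y$ be convex with positive volume and centroid $g$. For $y'\in L$, the point $(g+y')/2$ is the centroid of $(L+y')/2\subseteq L$. Hence $D_L\ge2^{-m}|L|/e$ on the set $(g+L)/2$, whose volume is $2^{-m}|L|$. A similar estimate appears in [12, Proposition 4.1].

Take $\tau=2^{-m-1}V/e$ and $\rho=2^{-m-3}$. Applying this estimate to $R_x$ for $x\in X'$ gives $|G|\ge4\rho V$. Call $y$ *good* if

$$
|G^y|\ge\rho(|R^y|+V).
$$

The other values of $y$ contribute at most $2\rho V$ to $|G|$. So the part of $G$, and hence of $R$, over good values has volume at least $2\rho V$.

For good $y$, Lemma 3 in the Appendix shows that $D_{G^y}\ge\rho^4V/256$ on a set of volume at least $(\rho/(16(n+1)))^n|R^y|$. Integrating over good $y$ gives volume at least $\kappa_1V$. By (3), these points are $t$-deep with $t=\tau\rho^4V/256\ge\kappa_2V^2$.

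2\. Put $\lambda=\ln(2/V)$. If $\lambda\ge m$, statement 1 suffices, because $\kappa_2\ge e^{-40m}$. Otherwise, take

$$
j=\lceil\sqrt{m/\lambda}\,\rceil\le2\sqrt{m/\lambda},\qquad \tau=e^{-4m/j-2}\,V/2 .
$$

Let $\bar u$ be the average of $2j$ independent uniform points of $Y$. For $x\in X'$, all these points lie in $R_x$ with probability at least $(V/2)^{2j}$. Given this event, Lemma 4 in the Appendix shows that $(x,\bar u)\in G$ with probability at least $1/2$. By Fubini's theorem, some $y_0$ satisfies

$$
|G^{y_0}|\ge\tfrac12(V/2)^{2j+1}\ge\rho:=(V/2)^{2j+2}.
$$

Since $|R^{y_0}|\le1$, Lemma 3 gives $x_0$ with $D_{G^{y_0}}(x_0)\ge\rho^4/256$. By (3), $(x_0,y_0)$ is $t$-deep, where

$$
\ln(1/t)\le 4m/j+(8j+9)\lambda+8\le29\sqrt{m\lambda}+8\le40\sqrt{m\lambda}.
$$

The last step uses $m\lambda\ge\ln2$. As $V\le1$, the statement follows. ∎

Suppose that we test the point of statement 2 as long as $|R|>v$. Each test increases $1/|R|$ by at least $e^{-40\psi(v)}$, and $1/|R|$ starts at $1$. Therefore

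$$
|R|\le v\quad\text{after at most }e^{40\psi(v)}/v\text{ deterministic tests.} \tag{4}
$$

### 3.2 Full randomization with memory

Algorithm 1 is the full randomization of [6] with a list of cuts added. It computes no deep points, and relies on hitting them by chance. With an exact test, its output is the same as if every candidate were tested.

**Algorithm 1** Full randomization with memory

1. Start with an empty list of cuts, $\hat z:=\text{Null}$ and $\hat\gamma:=\infty$.
2. For $\ell=1,\dots,\bar\ell$:
   - (a) Draw $z$ uniformly from $X\times Y$.
   - (b) Check $z$ against the stored cuts, oldest first. If one excludes $z$, go to the next $\ell$.
   - (c) Test $z$ and store the cut. If $z$ is accepted, set $\hat z:=z$ and $\hat\gamma:=c^Tz$.
3. Return $(\hat z,\hat\gamma)$.

**Theorem 1** *Let $\nu,\beta\in(0,1)$, $\bar\ell\ge\nu^{-1}\ln(1/\beta)$ and $\kappa=\kappa_1\kappa_2$, which depends only on $n$ and $m$. For every problem (1) and every test, Algorithm 1 has these properties.*

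1. *It achieves (2) with probability at least $1-\beta$.*
2. *The expected number of tests is at most $\sqrt{2\bar\ell/\kappa}$.*
3. *The expected number of checks in Step 2(b) is at most $(1+\ln\bar\ell)/\kappa$ per candidate.*

*Proof:* 1. Every candidate lies outside the final $R$. By Lemma 1, failure requires all candidates to miss $T$, which has probability at most $(1-\nu)^{\bar\ell}\le\beta$.

2\. Let $V_\ell$ be $|R|$ after $\ell$ candidates. By Lemma 2, with conditional probability at least $\kappa_1V_\ell$, the next candidate removes volume at least $\kappa_2V_\ell^2$, whatever the test answers. Thus

$$
\mathbb E[V_{\ell+1}\mid\text{past}]\le V_\ell-\kappa V_\ell^3. \tag{5}
$$

For $v_\ell=\mathbb EV_\ell$, Jensen's inequality gives $v_{\ell+1}\le v_\ell-\kappa v_\ell^3$, so $v_{\ell+1}^{-2}\ge v_\ell^{-2}+2\kappa$. Since $v_0=1$ and $2\kappa\le1$, we obtain $v_\ell\le(2\kappa(\ell+1))^{-1/2}$. Candidate $\ell+1$ is tested with probability $v_\ell$, and summation proves the claim.

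3\. Continue the algorithm indefinitely. Let $W_q$ be $|R|$ after $q$ tests, with $W_q=0$ once the volume has vanished. The next tested point is uniform in $R$, so Lemma 2 gives $\mathbb E[W_{q+1}\mid\text{past}]\le W_q-\kappa W_q^2$. As above, $\mathbb EW_q\le1/(\kappa(q+1))$.

A candidate is checked against cut $q+1$ only if it satisfies the first $q$ cuts. This happens with probability at most $\mathbb EW_q$. Summing over $0\le q<\bar\ell$ completes the proof. ∎

In fixed dimension, and with the sampling test, Algorithm 1 therefore evaluates $F$ only $O(\bar k\sqrt{\bar\ell}+\bar\ell\ln\bar\ell)$ times on average. The corresponding bound in [6] is $\bar k\bar\ell$.

### 3.3 Optimal randomized algorithms

The constant in Theorem 1 deteriorates quickly with the dimension. To avoid this, we can search along random sections. A set of volume $\nu$ has a projection of volume at least $\sqrt\nu$ onto $X$ or $Y$, which is the simplest case of the Loomis–Whitney inequality. Within a section, the problem is convex. A related saving from using flats in place of points is known for stabbing convex bodies [13].

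**Algorithm 2** One round of random sections

1. Set $J:=\lceil4/\sqrt\nu\,\rceil$.
2. For $i=1,\dots,J$:
   - (a) Draw $x$ uniformly from $X$. While $|R_x|\ge i\nu/4$, test $(x,g)$, where $g$ is the centroid of $R_x$, and update $R$.
   - (b) Do the same with the roles of $x$ and $y$ exchanged.

**Theorem 2** *For $\nu\in(0,1/50]$ and $\beta\in(0,1/3]$, let*

$$
\Phi=\min\left\{\sqrt{\frac1\nu\ln\frac1\beta},\ \frac1\nu\right\}.
$$

*There is an absolute constant $\theta_1$ such that, for all $n\ge m\ge1$,*

1. $N(\nu,\beta)\le e^{41m}\,\Phi$,
2. $N(\nu,\beta)\le\theta_1\min\{m,\ln(1/\nu)\}\,\nu^{-1/2}\ln(1/\beta)$,
3. $N(\nu,\beta)\ge\Phi/400$.

*Proof:* Write $\Lambda=\ln(1/\beta)>1$.

1\. The bound $e^{40m}/\nu$ follows from (4) with $v=\nu$. For the other bound, apply (4) with $v=\sqrt{\nu/\Lambda}$. Then test $\lceil1/v\rceil$ points, each drawn uniformly from the current $R$, stopping if $|R|=0$. As long as $T\subseteq R$, each draw hits $T$ with probability at least $\nu/v$. By Lemma 1, the failure probability is at most $e^{-\nu/v^2}=\beta$. The number of tests is at most $(e^{40m}+2)/v$.

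2\. Put $a=\mathbb E\min\{\sqrt\nu,|T_x|\}$ and $b=\mathbb E\min\{\sqrt\nu,|T^y|\}$ for uniform $x$ and $y$. The points of $T$ with $|T_x|\le\sqrt\nu$ have volume at most $a$, and those with $|T^y|\le\sqrt\nu$ have volume at most $b$. The others lie in a product set of volume at most $(a/\sqrt\nu)(b/\sqrt\nu)$. Hence

$$
\nu\le a+b+\frac{ab}{\nu}\le a+b+\frac{(a+b)^2}{4\nu},
$$

which implies $a+b\ge3\nu/4$.

If the $i$-th draw of $x$ in Algorithm 2 satisfies $|T_x|\ge i\nu/4$, its loop ends with $T\not\subseteq R$. The same is true for $y$. These $2J$ events are independent. For $t\ge0$, the number of $i\in\{1,\dots,J\}$ with $t\ge i\nu/4$ is at least $(4/\nu)\min\{\sqrt\nu,t\}-1$. So the probabilities of the events sum to at least $4(a+b)/\nu-2\ge1$, and a round fails with probability at most $1/e$.

By Grünbaum's inequality, each test multiplies the volume of the current section by at most $1-1/e$. The $i$-th loop over $x$ thus makes at most

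$$
1+3\ln\left(1+\frac{4|R_x|}{i\nu}\right) \tag{6}
$$

tests, where $R_x$ is the section at the start of the loop. The same bound holds for $y$. Since (6) is $O(\ln(1/\nu))$, running $\lceil\Lambda\rceil$ rounds gives the bound with the factor $\ln(1/\nu)$.

For the factor $m$, first use (4) to ensure $|R|\le e^{40m}/J$ with at most $J$ tests. By Jensen's inequality and $4/\nu\le J^2$, the conditional expectation of (6) is then at most $1+3\ln(1+e^{40m}J/i)$. Since $\sum_{i\le J}\ln(J/i)\le J$, a round has conditional expected cost $O(mJ)$. Abort each round at ten times this bound. A round now fails with conditional probability at most $1/e+1/10<1/2$, so $\lceil\log_2(1/\beta)\rceil$ rounds suffice.

3\. At least one test is needed, so we may assume $\nu\le1/256$. Set

$$
k=\left\lfloor\min\left\{\Lambda,\frac1{256\nu}\right\}\right\rfloor,\qquad M=\left\lfloor\sqrt{\frac{k}{4\nu}}\right\rfloor\ge8k,\qquad h=\frac1{2M-1}.
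$$

Take $c=0$, rescale the boxes to unit cubes, and use only the coordinates $x_1,y_1$. Let $I_i=[(i-1)h,ih]$, with midpoint $p_i$, for $1\le i\le2M-1$. The base constraints are

$$
(x_1-ih)(y_1-ih)\ge0\quad(1\le i\le2M-2),\qquad (x_1-p_i)(y_1-p_i)\ge h^2/4\quad(i\text{ even}).
$$

The first family leaves the union of the squares $I_i\times I_i$. The second reduces it to the $M$ disjoint squares with $i$ odd. For odd $i$, the constraint

$$
(x_1-p_i)(y_1-p_i)\ge h^2 \tag{7}
$$

deletes square $i$ and leaves the other odd squares intact.

Choose $k$ of the $M$ squares uniformly at random, and impose (7) for all the others. Then $|S|=kh^2>\nu$, so the algorithm must find a feasible point. Outside the $M$ squares, the test returns the first violated base constraint. In a deleted square it returns (7), and elsewhere it accepts.

Fix the random seed of an algorithm with $Q\le M/2$ tests. Until the first acceptance, the answers do not depend on the chosen squares, so the algorithm follows a fixed list of at most $Q$ squares. This list misses all the chosen squares with probability at least

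$$
(1-2k/M)^Q\ge e^{-4kQ/M}. \tag{8}
$$

If $Q<M/4$, this exceeds $e^{-k}\ge\beta$. Averaging over the seed gives a problem on which the failure probability exceeds $\beta$. Since $k\ge\min\{\Lambda,1/\nu\}/512$, we conclude that

$$
N(\nu,\beta)\ge\frac M4\ge\frac1{16}\sqrt{\frac k\nu}\ge\frac{\Phi}{400}.\qquad∎
$$

Statements 1 and 3 determine the joint dependence on $\nu$ and $\beta$ for each $m$, uniformly in $n$ and in the matrix size. They also show that Algorithm 1 attains the optimal order in fixed dimension when $\beta\ge e^{-1/\nu}$.

The saving is lost if squares of variables are allowed. Replace $y_1$ by $x_1$ in the last construction. The $k$ chosen pieces then have volume $kh$, so $k=\lceil2\nu M\rceil$ suffices. Letting $M\to\infty$ in (8) gives $Q\ge\ln(1/\beta)/(8\nu)$. Thus the order $\bar\ell$ is optimal for general quadratic constraints. Letting $\beta\to0$ shows that they admit no finite deterministic bound.

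### 3.4 Deterministic algorithms

We now determine the cost of giving up randomization of the decision variables.

**Theorem 3** *There is an absolute constant $\theta_2>0$ such that, for all $\nu\in(0,1/50]$ and $n\ge m\ge1$,*

$$
\frac{1}{12\nu}\,e^{\theta_2\psi(\nu)}\le N_{\rm det}(\nu)\le\frac1\nu\,e^{40\psi(\nu)}.
$$

*Proof:* The upper bound is (4) with $v=\nu$. For the lower bound, take $c=0$ and put $\lambda=\ln(2/\nu)\ge\ln100$.

Start from base constraints whose solution set $R_0$ has $|R_0|\ge2\nu$. Answer a query outside $R_0$ with a violated base constraint. Answer a query inside $R_0$ with a new constraint that it violates and that removes volume at most $\eta$ from $R_0$. After the algorithm stops, let the problem consist of the base constraints and the new ones. All answers are those of an exact test for this problem. If $Q$ tests were made, then $|S(\hat\gamma)|=|S|\ge|R_0|-Q\eta$. Hence (2) forces

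$$
Q\ge|R_0|/(2\eta). \tag{9}
$$

We use two choices of $R_0$.

*First construction.* Let $d$ be the largest integer with $d\le m$ and $6\nu\le0.19^d$. Then $d\ge1$ and $d\ge\min\{m,\lambda/8\}$. Use only $d$ coordinates of each block, rescaled to $[0,1]$. Define $r\le0.1$ by $(1.9r)^d=6\nu$. With $w=x-y$ and $u=(x+y)/2$, set

$$
R_0=\{\|w\|_\infty\le r,\ \|w\|_2^2\le dr^2/2\}.
$$

This set is described by a family of scalar linear inequalities.

The $w_i$ are independent with density $1-|t|$ on $[-1,1]$. The first condition therefore has probability $(2r-r^2)^d\ge6\nu$. Given that condition, the mean of $\|w\|_2^2$ is at most $dr^2/3$. Markov's inequality yields $|R_0|\ge2\nu$.

For a query $(x_0,y_0)\in R_0$, put $u_0=(x_0+y_0)/2$ and return the bilinear constraint

$$
(x-u_0)^T(y-u_0)\ge dr^2/56.
$$

Its left side equals $\|u-u_0\|_2^2-\|w\|_2^2/4$, so the query violates it. Any point of $R_0$ that violates it has $\|u-u_0\|_2^2\le dr^2/7$.

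Given $w$ with $\|w\|_\infty\le r$, the point $u$ is uniform on a box with sides at least $0.9$. The unit ball of $\mathbb R^d$ has Lebesgue measure at most $(2\pi e/d)^{d/2}$. The removed fraction of $R_0$ is therefore at most

$$
\left(\sqrt{2\pi e/7}\;r/0.9\right)^d\le(1.75r)^d.
$$

By (9),

$$
N_{\rm det}(\nu)\ge\frac{(1.9/1.75)^d}{12\nu}\ge\frac{1.08^{\min\{m,\lambda/8\}}}{12\nu}. \tag{10}
$$

*Second construction.* Suppose $\lambda\le m$. Use $m$ coordinates of each block, rescaled to $[-1,1]$, and set

$$
R_0=\{x^Ty\ge t\},\qquad t=\sqrt{m\lambda}/24.
$$

A sum $Z$ of $s$ products $x_iy_i$ is symmetric, with $\mathbb EZ^2=s/9$ and $\mathbb EZ^4\le s^2/25$. The Paley–Zygmund inequality gives

$$
\mathbb P(Z\ge\sqrt s/6)\ge\frac12\cdot\frac9{16}\cdot\frac{25}{81}\ge\frac1{12}.
$$

Split the indices into $b=\lfloor\ln(1/(2\nu))/\ln12\rfloor$ groups, each of size at least $m/(2b)$. This is possible because $\lambda/8\le b\le m$. With probability at least $12^{-b}\ge2\nu$, every group sum is at least $\sqrt{m/(2b)}/6$. In that case $x^Ty\ge\sqrt{bm/72}\ge t$. Thus $|R_0|\ge2\nu$.

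A query $z_0\in R_0$ satisfies $\|z_0\|_2^2\ge2t$. Return the constraint $z_0^Tz\le\|z_0\|_2^2/2$. By Hoeffding's inequality, it removes volume at most $\exp(-\|z_0\|_2^2/8)\le e^{-t/4}$. By (9),

$$
N_{\rm det}(\nu)\ge\nu e^{t/4}\ge\frac1\nu\exp\left(\frac{\sqrt{m\lambda}}{96}-2\lambda\right). \tag{11}
$$

If $\lambda\le m/384^2$, the exponent in (11) is at least $\psi(\nu)/192$. Otherwise $\min\{m,\lambda/8\}\ge\psi(\nu)/(8\cdot384^2)$, and (10) gives the claim. ∎

The second construction is a robust linear program with one additional bilinear inequality, which may be disclosed in advance. For fixed $\nu$, this single inequality raises the deterministic cost from $O(1)$ to $\exp(\Omega(\sqrt m))$. For fixed $\beta$, the randomized cost stays bounded by Theorem 2.

## 4 A Numerical Example

The constant $\kappa$ in Theorem 1 can be very conservative, as the following example shows. The figures are calculated bounds, not simulation results. Let $X=Y=\Delta=[0,1]$ and

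$$
F(x,y,\delta)=-(x-\delta)(y-\delta).
$$

The feasible set is the diagonal, so almost every candidate is infeasible and full randomization without memory tests all of them. Suppose that the test returns the worst parameter $\delta=(x+y)/2$.

After $q$ tests, $R$ is a union of $q+1$ diagonal squares whose sides $h_i$ sum to one. The next candidate hits square $i$ with probability $h_i^2$. It splits the side at a relative position $U$ distributed as the average of two uniform variables. The mean loss of area is $(1-2\mathbb EU^2)h_i^2=5h_i^2/12$. Jensen's inequality with weights $h_i$ gives $\sum h_i^4\ge(\sum h_i^2)^3$. Hence (5), and the proof of Theorem 1, apply with $\kappa=5/12$.

In the other direction, $|R|\ge1/(q+1)$. By Jensen's inequality, the mean number $q_\ell$ of tests among $\ell$ candidates satisfies $q_{\ell+1}\ge q_\ell+1/(q_\ell+1)$. Therefore

$$
\sqrt{2\bar\ell+1}-1\le q_{\bar\ell}\le\sqrt{24\bar\ell/5}.
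$$

Take $\bar\ell=800{,}000$, about the number of candidates drawn in the example of [6]. Algorithm 1 then makes between 1,263 and 1,960 tests on average. It uses at most 36 checks of stored cuts per candidate on average.

## 5 Concluding Remarks

We have determined the order of the number of robustness tests needed for the volume guarantee (2) when the smaller block has fixed size. Bilinearity reduces the number required by random search to its square root, and storing violated constraints is enough to obtain this reduction in fixed dimension. For deterministic algorithms, the dependence on the dimension has also been determined, up to constants in the exponent.

One gap remains. For fixed $\beta$ and growing dimension, the upper and lower bounds of Theorem 2 differ by a factor of order $\min\{m,\ln(1/\nu)\}$. We do not know whether this factor can be removed.

## A Two Estimates on Half-Space Depth

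We use three standard facts.

- Marginals and convolutions of log-concave densities are log-concave [11, Section 5].
- A log-concave density on $\mathbb R$ with variance one is bounded by one [11, Section 5].
- A convex body in $\mathbb R^n$ whose uniform distribution has mean zero and identity covariance lies in the ball of radius $n+1$ about the origin [14, Theorem 4.1].

**Lemma 3** *Let $K\subseteq X$ be convex, and let $A\subseteq K$ be Borel with $|A|\ge\rho|K|>0$. Then $D_A\ge\rho^3|A|/256$ on a subset of $X$ of volume at least $(\rho/(16(n+1)))^n|K|$.*

*Proof:* Choose affine coordinates in which the uniform distribution on $K$ has mean zero and identity covariance. Let $\xi$ be uniform on $A$, with mean $g$. Its density is at most $1/\rho$ times the uniform density on $K$.

For a unit vector $\omega$, the variable $Z=\omega^T(\xi-g)$ therefore has mean zero, density at most $1/\rho$, and $\mathbb EZ^2\le1/\rho$. The density bound gives

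$$
\mathbb E|Z|\ge\int_0^{\rho/2}(1-2t/\rho)\,dt=\rho/4.
$$

By the Cauchy–Schwarz inequality,

$$
\frac\rho8\le\mathbb E\max\{Z,0\}\le\frac\rho{16}+\sqrt{\frac{\mathbb P(Z>\rho/16)}{\rho}}.
$$

Hence $\mathbb P(Z>\rho/16)\ge\rho^3/256$ for every $\omega$. It follows that $D_A\ge\rho^3|A|/256$ on the ball of radius $\rho/16$ about $g$. This ball lies in the closure of $K$, since the depth vanishes outside it. Comparing it with the ball of radius $n+1$ that contains $K$ gives the volume bound. ∎

**Lemma 4** *Let $L\subseteq Y$ be convex with $|L|>0$, and let $\bar u$ be the average of $2j$ independent uniform points $u_1,\dots,u_{2j}$ of $L$. Then $D_L(\bar u)\ge e^{-4m/j-2}|L|$ with probability at least $1/2$.*

*Proof:* Let $\sigma=u_1+\dots+u_j$, $\sigma'=u_{j+1}+\dots+u_{2j}$ and $s=\sigma+\sigma'$. Write $\mathsf h$ for differential entropy and $\mathsf I$ for mutual information. All entropies here are finite, because the densities are bounded and have bounded support.

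The common density $f$ of $\sigma$ and $\sigma'$ is log-concave. Following Cover and Zhang [15], we have

$$
\mathsf h(s/2)\le-\mathbb E\ln f(s/2)\le-\tfrac12\mathbb E[\ln f(\sigma)+\ln f(\sigma')]=\mathsf h(\sigma').
$$

By independence and symmetry of the $u_i$,

$$
j\,\mathsf I(u_1;s)\le\mathsf I(u_1,\dots,u_j;s)=\mathsf h(s)-\mathsf h(\sigma')\le m\ln2.
$$

Let $P$ be the uniform distribution on $L$, and let $P_s$ be the law of $u_1$ given $s$. The relative entropy $\mathrm{KL}(P_s\|P)$ has mean $\mathsf I(u_1;s)$. By Markov's inequality, it is at most $(2m\ln2)/j$ with probability at least $1/2$.

The density of $P_s$ at $u$ is proportional to $\mathbf 1_L(u)$ times the density of $u_2+\dots+u_{2j}$ at $s-u$. It is therefore log-concave, and by symmetry its mean is $\bar u$ almost surely. Grünbaum's inequality gives $P_s(H)\ge1/e$ for every closed half-space $H\ni\bar u$. Passing to the partition $\{H,H^c\}$, we obtain

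$$
\mathrm{KL}(P_s\|P)\ge\frac1e\ln\frac1{P(H)}-\ln2.
$$

With probability at least $1/2$, all such $H$ thus satisfy

$$
\ln\frac1{P(H)}\le e\left(\frac{2m}{j}+1\right)\ln2\le\frac{4m}{j}+2.\qquad∎
$$
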